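# An Entropy Budget for Safe Exploration in Learning-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based MPC can explore safely by drawing at random among the inputs that keep the state in an invariant set. We ask how often a controller can afford such draws. For an unstable linear system with bounded inputs, operated in its largest invariant set, we prove a counterpart of the data-rate theorem. Whenever the distance to the boundary decays subexponentially, the average probability mass that the safety constraint removes from log-concave exploration is at most $\log|\det A|$. The underlying inequality is sharp in every dimension. We then show that, for generic systems with $q$ inputs, an $\epsilon$-greedy policy is captured by the boundary once $\epsilon(1+\frac12+\dots+\frac1q)>\log|\det A|$. This holds for every exploitation law, and it persists approximately under nonlinear model error and slightly smaller invariant sets. For one real pole or one complex pair, we find the exact threshold and the exact time scale of capture under the schedule $\epsilon_t=\min\{1,c/t\}$. Finally, we give a policy that avoids capture at every exploration rate.

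## 1. Introduction

Reinforcement learning (RL) usually treats a random action as an expense that ends soon after the action is taken. Learning-based model predictive control (LBMPC) uses an invariant set to stay safe during learning [2]. Dogan, Shen and Aswani [1] combine the two in an $\epsilon$-greedy policy that draws its exploratory input uniformly from the safe inputs. Their regret analysis assumes a contracting oracle controller, so each draw has a bounded cost.

It is natural to enlarge the invariant set so that the learner has more room. We ask whether the controller can then still undo its own exploration. Our answer has three parts.

1. Conditioning a random input on safety consumes a resource that the system renews at the rate $\log|\det A|$ (Theorem 1).
2. Exploration that spends faster drives the state to the boundary and shrinks the safe input sets, even if the exploitation steps know the true parameters (Theorems 2 and 3). The threshold is exact for a single mode (Corollary 1).
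3. Capture can be avoided at every exploration rate by discarding unsafe proposals without redrawing them (Theorem 4).

### 1.1. Random Inputs under Constraints

Safe RL handles an unsafe action by replacement, projection, or masking. Krasowski et al. [3] compare these methods experimentally, including uniform resampling and replacement by a backup controller. Truncated policy distributions are studied in [4] and predictive filters in [5].

Several side effects of safety constraints are known. Deterministic filters can create undesired equilibria or unbounded trajectories [6, 7]. Entropy regularization favors states with many safe actions [8]. Uniform safety over uncertain models can force linear regret [9]. Our obstruction differs from the last one because it is present when the model is known.

Two classical facts lie behind the scalar case: viability boundaries cannot be left inward [10], and a random interval map is attracted to an endpoint with negative mean log-derivative [11]. We know of no earlier bound on the sustainable rate of safe exploration for multivariable systems under arbitrary feedback.

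### 1.2. Instability and Entropy

The data-rate theorem identifies $\log|\det A|$ as the information per step needed to confine a system whose modes are all unstable [12, 13]. Here the same quantity is an allowance, so weakly unstable or rapidly sampled systems tolerate the least exploration. As in Kalman filtering with lost observations [14], our threshold depends on the phases of the eigenvalues as well as their moduli.

Our proofs combine the universal barrier of interior-point theory [15, 16] with an isoperimetric inequality from geometric sampling [17].

### 1.3. Outline

Sect. 2 states the cited results we use, and Sect. 3 gives the model. Sect. 4 proves the entropy budget. Sect. 5 treats capture and regret, and Sect. 6 gives the converse and the modified policy. Sect. 7 works out examples.

## 2. Preliminaries

We write $\oplus$ for the Minkowski sum, $\ominus$ for the Pontryagin difference, and $|\cdot|$ for the Euclidean norm. The uniform law on a compact convex set $\mathcal S\subset\mathbb R^q$ is taken in its affine hull. If $u$ has this law and $v\in\mathcal S$, then

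$$P\big(u\in(1-\rho)v+\rho\mathcal S\big)\ge\rho^q,\qquad 0\le\rho\le1. \tag{1}$$

Let $Y$ be the maximum of $q$ independent unit exponential variables. Its moment generating function is finite near zero, and

$$P(Y\le y)=(1-e^{-y})^q,\qquad \kappa:=\mathbb EY=1+\tfrac12+\dots+\tfrac1q .$$

For distinct points $u,b$ of a convex body $\mathcal K$, let $v_-,v_+$ be the ends of the chord through them, in the order $v_-,u,b,v_+$. Their cross-ratio distance is

$$\chi(u,b)=\frac{|b-u|\,|v_+-v_-|}{|u-v_-|\,|v_+-b|}.$$

Let $\nu$ be a probability measure with a log-concave density and support $\mathcal K$. Lovász and Vempala [17] proved that every measurable partition $\mathcal K=\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$ satisfies

$$\nu(\mathcal S_3)\ge\nu(\mathcal S_1)\,\nu(\mathcal S_2)\inf_{u\in\mathcal S_1,\,b\in\mathcal S_2}\chi(u,b). \tag{2}$$

We also use Szemerédi's theorem [18]: given $n$ and $\zeta>0$, for all large $M$, every subset of $\{0,\dots,M-1\}$ of size at least $\zeta M$ contains an $n$-term arithmetic progression.

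## 3. Problem Formulation

We use the model of [1]. States $x_t\in\mathcal X\subset\mathbb R^n$ and inputs $u_t\in\mathcal U\subset\mathbb R^q$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t=g(x_t,u_t,\theta_0)\in\mathcal W .$$

Here $\mathcal U$ is a compact polytope with $0$ in its interior, and $\mathcal W$ is compact with $0\in\mathcal W$. The mean reward is $h(x_t,u_t,\theta_0)$, where $\theta_0$ is unknown. The *nominal model* has $w_t=0$.

### 3.1. Safe $\epsilon$-Greedy Policies

Let $\Omega\subseteq\mathcal X$ be compact and convex, and suppose the set of safe inputs

$$\overline{\mathcal U}(x)=\{u\in\mathcal U:Ax+Bu\in\Omega\ominus\mathcal W\}$$

is nonempty for all $x\in\Omega$. Safe inputs keep the state in $\Omega$. The invariant sets of [1] have this property.

The LBMPC problem of [1] maximizes the predicted reward over a horizon $N$, with inputs in $\mathcal U$, nominal states in $\mathcal X$, and first input in $\overline{\mathcal U}(x_t)$. The oracle solves it with $\theta_0$. The *$N$-step dynamic regret* $R_{N,T}$ is the oracle's total mean reward over times $0,\dots,T$ minus the expected total of the learning policy, each along its own trajectory.

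**Definition 1.** Fix a deterministic schedule $(\epsilon_t)$. At time $t$, a *safe $\epsilon$-greedy policy* explores with probability $\epsilon_t$, independently of the history $\mathcal F_t$, by drawing $u_t$ uniformly from $\overline{\mathcal U}(x_t)$. Otherwise an *exploitation law* selects $u_t\in\overline{\mathcal U}(x_t)$. This law may be randomized, use the whole history, and know $\theta_0$.

The algorithm of [1] is the case $\epsilon_t=\min\{1,c/t\}$ with LBMPC as the exploitation law.

### 3.2. Technical Assumptions

**Assumption 1.** The pair $(A,B)$ is controllable, and all eigenvalues $\lambda_i$ of $A$ satisfy $|\lambda_i|>1$.

This assumption is in force throughout. Stable modes whose constraints never bind do not affect $\overline{\mathcal U}$. In their presence, our bounds on the state apply to the unstable coordinates.

**Assumption 2.** The pair $(A^\ell,Be)$ is controllable for every integer $\ell\ge1$ and every edge vector $e$ of $\mathcal U$.

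This general position condition holds for almost every $(A,B)$. The last assumption is needed only for statements about regret.

**Assumption 3.** We have $x_0=0$ and $g(0,0,\theta_0)=0$. The function $h(\cdot,\cdot,\theta_0)$ is locally Lipschitz, zero at $(0,0)$, and negative elsewhere.

Call the system *oscillatory* if $n=2$ and its eigenvalues are not real. Define

$$H=\log|\det A|,\qquad H_{\min}=\log\min_i|\lambda_i|,\qquad \Lambda=\begin{cases}H_{\min}&\text{if the system is oscillatory,}\\ H&\text{otherwise.}\end{cases}$$

Thus $H_{\min}\le\Lambda\le H$, and $\Lambda=H_{\min}$ for one real pole or one complex pair.

### 3.3. The Maximal Safe Set

The closure of the null controllable region [19] is

$$\Omega_*=\Big\{-\sum_{k\ge1}A^{-k}Bv_k:\ v_k\in\mathcal U\Big\},\qquad\text{and it satisfies}\qquad A\Omega_*=\Omega_*\oplus(-B\mathcal U). \tag{3}$$

It is a convex body with $0$ in its interior. Every bounded nominal trajectory lies in it, because $x_0=A^{-t}x_t-\sum_{k<t}A^{-k-1}Bu_k$. Hence $\Omega\subseteq\Omega_*$. Put $\overline{\mathcal U}_*(x)=\{u\in\mathcal U:Ax+Bu\in\Omega_*\}$.

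**Definition 2.** For $\delta\in[0,1]$, the set $\Omega$ is *$\delta$-tight* if $(1-\delta)\Omega_*\subseteq\Omega\ominus\mathcal W$.

From now on $\Omega$ is $\delta$-tight. The number $\delta$ accounts for model error, state constraints, and conservatism in the design of $\Omega$. Comparing support functions gives $\mathcal W\subseteq\delta\Omega_*$. In particular, $\delta=0$ means $\Omega=\Omega_*$ and $\mathcal W=\{0\}$, so that only the cost is unknown.

Let $\sigma$ be the support function of $\Omega_*$. The *slack* of a point $x$ is the sublinear function $s_x(\eta)=\sigma(\eta)-\eta^\top x$. For $x\in\Omega_*$ define

$$d(x)=\min_{\eta\ne0}\frac{s_x(\eta)}{\sigma(\eta)},\qquad r(x)=\min_{|\eta|=1}s_x(\eta),\qquad \varphi(x)=\int_{\mathbb R^n}e^{-s_x(\eta)}\,\mathrm d\eta .$$

The *margin* $d(x)$ is the largest $d\in[0,1]$ with $x\in(1-d)\Omega_*$. It is concave and Lipschitz, and it is comparable to $r(x)$, the distance to $\partial\Omega_*$. Up to normalization, $\log\varphi$ is the universal barrier [15, 16].

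Constants $C$ may change from line to line. They depend on $A,B,\mathcal U$ and on auxiliary parameters already fixed. They do not depend on $\delta$, $\Omega$, $g$, time, or the exploitation law.

**Lemma 1.** *Let $x\in\Omega_*$.*

*(a) $s_x(A^\top\xi)=\max_{v\in\mathcal U}s_{Ax+Bv}(\xi)$ for all $\xi$.*

*(b) Safe inputs give $d(x_{t+1})\le C(d(x_t)+\delta)$.*

*(c) $C^{-1}d(x)^{-1}\le\varphi(x)\le\varphi(0)\,d(x)^{-n}$.*

*(d) Some $u_x\in\mathcal U$ satisfies $d(Ax+Bu_x)\ge d(x)$ and $u_x+d(x)\overline{\mathcal U}_*(0)\subseteq\overline{\mathcal U}_*(x)$. Hence $\operatorname{vol}\overline{\mathcal U}_*(x)\ge d(x)^q/C$.*

*Proof.* Taking support functions in (3) gives (a). Let $\eta$ be a unit vector with $s_x(\eta)=r(x)$. Part (a) with $\xi=A^{-\top}\eta$, together with $|w_t|\le C\delta$, gives (b).

The upper bound in (c) follows from $s_x\ge d(x)\sigma$. For the lower bound, restrict the integral to the points $\tau\eta+\xi$ with $\tau\ge0$, $\xi\perp\eta$ and $|\xi|\le1$. There the slack is at most $\tau r(x)+\operatorname{diam}\Omega_*$.

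For (d), write $x=(1-d(x))x'$ with $x'\in\Omega_*$. Choose $u'\in\overline{\mathcal U}_*(x')$ and set $u_x=(1-d(x))u'$. The claims follow from convexity, since $\overline{\mathcal U}_*(0)$ is a neighborhood of $0$. ∎

When $\delta=0$, part (b) shows that the boundary is absorbing. It also shows that no controller contracts uniformly toward an interior point, so the stability assumption of [1] does not cover this regime.

## 4. The Entropy Budget

For $x\in\operatorname{int}\Omega_*$ and $u\in\overline{\mathcal U}_*(x)$, define the *expenditure*

$$G(x,u)=\log\varphi(Ax+Bu)-\log\varphi(x)+H .$$

We first show that it is nonnegative, and that it is large when $u$ is close to an unsafe input in cross-ratio distance.

**Lemma 2.** *We have $G(x,u)\ge0$. Moreover, let $v_-,u,b,v_+\in\mathcal U$ be collinear in this order, with $u\ne b$ and $Ax+Bb\notin\operatorname{int}\Omega_*$. Then*

$$e^{G(x,u)}\ge\frac{|v_+-u|\,|b-v_-|}{|v_+-v_-|\,|b-u|}=1+\frac{|u-v_-|\,|v_+-b|}{|v_+-v_-|\,|b-u|}. \tag{4}$$

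*Proof.* We may assume that $y=Ax+Bu$ is interior, since otherwise $G=\infty$. The substitution $\eta=A^\top\xi$ and Lemma 1(a) give

$$e^{-H}\varphi(x)=\int\min_{v\in\mathcal U}e^{-s_{Ax+Bv}(\xi)}\,\mathrm d\xi\le\varphi(y). \tag{5}$$

This proves $G\ge0$.

Moving $b$ toward $u$ does not decrease the right side of (4), so assume $z=Ax+Bb\in\partial\Omega_*$. Put

$$\alpha=|b-u|,\qquad\beta=|b-v_-|\ge\alpha,\qquad\omega=|v_+-b|,\qquad f=B(b-u)/\alpha .$$

Let $\eta$ be an outer normal at $z$, so that $s_z(\eta)=0$. Since $\alpha\,\eta^\top f=s_y(\eta)>0$, we can scale $\eta$ to have $\eta^\top f=1$. Write $\xi=\xi_0+\tau\eta$ with $\xi_0\perp f$. By subadditivity, $s_z(\xi_0+\tau\eta)$ is nonincreasing in $\tau$.

Integrating $e^{-s_z}$ over $\xi_0$, with the constant Jacobian, therefore gives a nondecreasing function $\psi(\tau)\ge0$. Keeping only $v_-$ and $v_+$ in (5), we obtain

$$\varphi(y)=\int\psi(\tau)e^{-\alpha\tau}\,\mathrm d\tau,\qquad e^{-H}\varphi(x)\le\int\psi(\tau)\min\{e^{-\beta\tau},e^{\omega\tau}\}\,\mathrm d\tau .$$

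We must show that the first integral is at least $\frac{\beta(\omega+\alpha)}{\alpha(\omega+\beta)}$ times the second. By the layer-cake formula, it suffices to treat $\psi=\mathbf 1_{(\tau_0,\infty)}$.

If $\tau_0\ge0$, the ratio of the integrals is at least $\beta/\alpha$, which is enough. If $\tau_0<0$, put $J=\int_{\tau_0}^0e^{\omega\tau}\mathrm d\tau$. Then $J\le|\tau_0|$ and $\omega J\le1$. The required inequality is

$$e^{\alpha|\tau_0|}\ge(\omega+\alpha)\frac{1+\beta J}{\omega+\beta}.$$

The right side is nonincreasing in $\beta$ because $\omega J\le1$. At $\beta=\alpha$ it equals $1+\alpha J\le e^{\alpha|\tau_0|}$. ∎

The budget applies to a wider class than Definition 1. At each time, a *resampling policy* does one of two things, in a way that may depend on the history.

- It applies a safe input of its choice. We then set $m_t=0$.
- It selects a law $\nu_t$ on $\mathcal U$ with a log-concave density and $\nu_t(\overline{\mathcal U}(x_t))>0$, and draws from $\nu_t$ until the result is safe. We then set $m_t=1-\nu_t(\overline{\mathcal U}(x_t))$.

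Thus $m_t$ is the probability that the first proposal is rejected. Uniform proposals and truncated Gaussian proposals with any mean and covariance are included.

**Theorem 1.** *Let $\delta=0$, $x_0=0$, $\gamma>0$ and $p\in(0,1)$. For every resampling policy, with probability at least $1-p$, the following holds for all $T$:*

$$\sum_{t<T}m_t\le(1+\gamma)\Big(T\log|\det A|+n\log\frac1{d(x_T)}+\frac1\gamma\log\frac1p\Big). \tag{6}$$

*Proof.* Consider a step at an interior state $x$, with proposal $\nu$ and rejected mass $m>0$. Fix $y>0$. Partition the support of $\nu$ into the safe inputs $\mathcal S_1$ with $G\le y$, the unsafe inputs $\mathcal S_2$, and the remainder $\mathcal S_3$. By (4), $\chi(u,b)\ge1/(e^y-1)$ for $u\in\mathcal S_1$ and $b\in\mathcal S_2$.

Let $\pi$ be the probability that the applied input has $G>y$. Then (2) gives

$$(1-m)\pi\ge\frac{(1-m)(1-\pi)\,m}{e^y-1},\qquad\text{so}\qquad\pi\ge\frac m{e^y-1+m}\ge me^{-y}.$$

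Since $G\ge0$, we get

$$\mathbb Ee^{-\gamma G}=1-\int_0^\infty\gamma e^{-\gamma y}P(G>y)\,\mathrm dy\le1-\frac{\gamma m}{1+\gamma}.$$

This also holds when $m=0$. Hence

$$\Big(\frac{\varphi(0)}{\varphi(x_T)}\Big)^{\gamma}\exp\Big(-\gamma HT+\frac\gamma{1+\gamma}\sum_{t<T}m_t\Big)$$

is a nonnegative supermartingale that starts at $1$ and is zero once the boundary is hit. By Ville's inequality, it stays below $1/p$ with probability at least $1-p$. Taking logarithms and using Lemma 1(c) gives (6). ∎

**Remark 1.** Almost surely on the event $\log d(x_T)=o(T)$, we have $\limsup_T\frac1T\sum_{t<T}m_t\le H$. This limit does not involve $B$, $\mathcal U$, or the proposals. Sect. 7 shows that (6) is sharp to first order in every dimension.

## 5. Capture of $\epsilon$-Greedy Policies

Assumption 2 is in force in this section. We show that near the boundary the safe inputs usually cluster at a vertex of $\mathcal U$. A uniform draw then spends at least about $\kappa$ on average.

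### 5.1. Drift near the Boundary

Given $x_t$, choose a unit vector $\eta$ with $s_{x_t}(\eta)=r(x_t)$, and put $\eta_k=(A^\top)^{-k}\eta$.

**Lemma 3.** *For each $\zeta\in(0,1)$ and all large $M$, there are $\mu,C>0$ with the following property. Apart from at most $\zeta M$ exceptional indices, which are determined by $x_t$, each $k\in\{0,\dots,M-1\}$ has a vertex $v$ of $\mathcal U$ such that*

$$\eta_{k+1}^\top B(u-v)\ge\mu|u-v|\quad\text{for all }u\in\mathcal U, \tag{7}$$

*and $\overline{\mathcal U}_*(x_{t+k})$ lies within distance $C(d(x_t)+\delta)$ of $v$, whichever safe inputs are applied.*

*Proof.* Fix an edge vector $e$ and any unit vector $\eta$. The set $\{k:\eta_{k+1}^\top Be=0\}$ contains no $n$-term progression. Indeed, a progression with difference $\ell$ and last term $k$ would make $\eta_{k+1}\neq0$ orthogonal to $Be,A^\ell Be,\dots,A^{(n-1)\ell}Be$.

By Szemerédi's theorem, for large $M$ fewer than $\zeta M$ of the numbers $\mu_k(\eta)=\min_e|\eta_{k+1}^\top Be|$, $k<M$, vanish. The $(\lfloor\zeta M\rfloor+1)$-th smallest of them is thus a positive continuous function on the unit sphere. Let $\mu_*>0$ be its minimum, and call $k$ exceptional if $\mu_k(\eta)<\mu_*$.

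For any other $k$, let $v$ be a vertex minimizing $\eta_{k+1}^\top Bv$. Each $u-v$ is a nonnegative combination of the edge vectors leaving $v$, and each of these has $\eta_{k+1}^\top Be\ge\mu_*$. This gives (7) with $\mu=\mu_*/\operatorname{diam}\mathcal U$.

By Lemma 1(a), $s_{x_{t+j+1}}(\eta_{j+1})\le s_{x_{t+j}}(\eta_j)+C\delta$. Therefore

$$s_{x_{t+k}}(\eta_k)\le C(d(x_t)+\delta). \tag{8}$$

For $x=x_{t+k}$ and $u\in\overline{\mathcal U}_*(x)$, the left side of (7) equals $s_{Ax+Bv}(\eta_{k+1})-s_{Ax+Bu}(\eta_{k+1})$. This is at most $s_x(\eta_k)$, which proves the last claim. ∎

For an oscillatory system, choose coordinates in which $A=\lambda Q$, with $\lambda>1$ and $Q$ a rotation, and set $\Phi=1/r$. For any other system set $\Phi=\varphi$. Given $\gamma\in(0,1/n]$, put $V=\Phi^{-\gamma}$, with $V=0$ on the boundary. By Lemma 1(c),

$$d/C\le V\le Cd^{\gamma}. \tag{9}$$

**Lemma 4.** *For each $\zeta\in(0,1)$ there is $\gamma\in(0,1/n]$ such that, for all large $M$, there are $d_0,C>0$ with the following property. If $\delta\le d_0$ and $d(x_t)\le d_0$, every safe $\epsilon$-greedy policy satisfies*

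$$\mathbb E[V(x_{t+M})\mid\mathcal F_t]\le\exp\Big(-\gamma\sum_{i=t}^{t+M-1}(\kappa\epsilon_i-\Lambda-\zeta)\Big)V(x_t)+C\delta^{\gamma/2}.$$

*Proof.* Put $\zeta'=\zeta/(\kappa+2)$. Choose $\gamma$ so small that

$$\mathbb Ee^{-\gamma(Y-\zeta')}\le1-\gamma(\kappa-2\zeta'),$$

and apply Lemma 3 with $\zeta'$.

*Step 1: nominal transitions.* Every $u\in\overline{\mathcal U}_*(x)$ satisfies

$$V(Ax+Bu)\le e^{\gamma\Lambda}V(x). \tag{10}$$

This follows from (5) when $\Phi=\varphi$, and from Lemma 1(a) when $\Phi=1/r$.

Now let $k$ be non-exceptional with vertex $v$, and let $x=x_{t+k}$ be interior. Let $u$ be uniform on $\overline{\mathcal U}_*(x)$, which has positive volume. Let $b$ be the last point of this set on the ray from $v$ through $u$, and put $\rho=|u-v|/|b-v|$. Given the direction of the ray, $\rho$ has density proportional to $\rho^{q-1}$ on an interval ending at $1$. So $-\log(1-\rho)$ stochastically dominates $Y$.

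There is $\rho_0>0$ such that $\mathcal U$ agrees with its tangent cone within distance $\rho_0$ of each vertex. For small $d_0$, the ray therefore continues in $\mathcal U$ beyond $b$, and $z=Ax+Bb\in\partial\Omega_*$. We claim that, for small $d_0$,

$$\Phi(Ax+Bu)\ge\frac{e^{-\Lambda-\zeta'}}{1-\rho}\,\Phi(x). \tag{11}$$

If $\Phi=\varphi$, apply (4) with $v_-=v$ and with $v_+$ at distance $\rho_0$ along the ray. The bound is $(1-|u-v|/\rho_0)/(1-\rho)$. Since $|u-v|\le Cd_0$, this proves (11).

*Step 2: proof of (11) for oscillatory systems.* We first show that each boundary point of $\Omega_*$ has only one unit outer normal. Suppose that $\xi\neq\xi'$ are two. By the series in (3), $Q^j\xi$ and $Q^j\xi'$ have a common maximizer on the polygon or segment $\mathcal P=-B\mathcal U$, for every $j\ge1$. By Assumption 2 the powers of $Q$ are dense in the rotations. So the same holds for $R\xi$ and $R\xi'$, for every rotation $R$.

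If $\xi'=-\xi$, this forces $\mathcal P$ to be a point, which is impossible. Otherwise choose $R$ so that $R(\xi+\xi')$ is an outer normal of an edge of $\mathcal P$. The whole edge then maximizes both $R\xi$ and $R\xi'$. Both vectors are orthogonal to the edge, so $\xi'=\pm\xi$, a contradiction.

By compactness, unit vectors whose slacks at a common point of $\Omega_*$ tend to zero become uniformly close to each other. We apply this at $z$ to three vectors:

- the unit normal $\xi'$ at $z$, whose slack is zero;
- the vector $\eta_{k+1}/|\eta_{k+1}|$, whose slack is at most $Cd_0$ by (8) and Lemma 1(a);
- the vector $\xi=Q\eta_x$, where $\eta_x$ is a unit minimizer of $s_x$. By Lemma 1(a,b), $s_{Ax+Bu'}(\xi)\le\lambda r(x)\le Cd_0$ for all $u'\in\mathcal U$.

Since $|\eta_{k+1}|\le1$, inequality (7) gives $\xi^\top B(b-v)\ge\frac\mu2|b-v|$ for small $d_0$. After decreasing $d_0$ again, we have

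$$\xi'^\top B(b-v)\le e^{\zeta'}\xi^\top B(b-v)=e^{\zeta'}\big(s_{Ax+Bv}(\xi)-s_z(\xi)\big)\le e^{\zeta'}\lambda r(x).$$

Also $r(Ax+Bu)\le s_{Ax+Bu}(\xi')=(1-\rho)\,\xi'^\top B(b-v)$. This proves (11).

In both cases, (11) and the choice of $\gamma$ give

$$\mathbb EV(Ax+Bu)\le e^{\gamma\Lambda}\big(1-\gamma(\kappa-2\zeta')\big)V(x). \tag{12}$$

*Step 3: the effect of $\delta$.* If $d(x)\le\sqrt\delta$, the next state has $V\le C\delta^{\gamma/2}$ by Lemma 1(b) and (9). Suppose $d(x)>\sqrt\delta$. Lemma 1(d) and the concavity of $d$ give

$$\sqrt\delta\,u_x+(1-\sqrt\delta)\overline{\mathcal U}_*(x)\subseteq\overline{\mathcal U}(x)\subseteq\overline{\mathcal U}_*(x).$$

The uniform laws on the last two sets thus differ by at most $q\sqrt\delta$ in total variation.

Next let $y\in\Omega\ominus\mathcal W$ and $w\in\mathcal W$. If $d(y)>\sqrt\delta$, then $s_{y+w}\le(1+C\sqrt\delta)s_y$, and so $V(y+w)\le(1+C\sqrt\delta)V(y)$. Otherwise $d(y+w)\le C\sqrt\delta$. Since $V$ is bounded, $V(y+w)\le V(y)+C\delta^{\gamma/2}$ in either case.

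Combining these bounds with (10) and (12), each non-exceptional time $i$ satisfies

$$\mathbb E[V(x_{i+1})\mid\mathcal F_i]\le e^{-\gamma(\kappa\epsilon_i-\Lambda-2\zeta')}V(x_i)+C\delta^{\gamma/2}.$$

At exceptional times the same holds with the factor $e^{\gamma\Lambda}$. There are at most $\zeta'M$ such times, and they are known at time $t$. Iterating over the block proves the lemma. ∎

**Theorem 2.** *Let $\epsilon\in(0,1]$ satisfy $\kappa\epsilon>\Lambda$. There are $C,a>0$ and $\beta\in(0,1)$, depending only on $A,B,\mathcal U,\epsilon$, such that*

$$\mathbb E\,d(x_t)\le C(\beta^t+\delta^a)$$

*for every $\delta$-tight $\Omega$, every $x_0\in\Omega$, and every safe $\epsilon$-greedy policy with $\epsilon_i\ge\epsilon$ for $i<t$. If $\delta=0$ and $\epsilon_i\ge\epsilon$ for all $i$, then almost surely*

$$d(x_t)\to0\qquad\text{and}\qquad\frac1T\sum_{t<T}\operatorname{diam}\overline{\mathcal U}(x_t)\to0 .$$

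*Proof.* Apply Lemma 4 with $\zeta<\kappa\epsilon-\Lambda$. Take $M$ so large that, from each $x\in\Omega_*$, some inputs $v_0,\dots,v_{M-1}\in\mathcal U$ move the nominal model to distance at least $1$ from $\Omega_*$. This is possible because the diameter of $\bigoplus_{j<M}A^jB\mathcal U$ tends to infinity.

We first show that each block can approach the boundary from any state. Fix such inputs for $x_t$. At step $k$ of the block, let the *target* be $v_k$ if $v_k$ is safe. Otherwise let it be a safe input $b$ with $Ax_{t+k}+Bb\in\partial(\Omega\ominus\mathcal W)$. One exists on the segment from any safe input to $v_k$, and it satisfies $d(Ax_{t+k}+Bb)\le\delta$.

Let $\delta\le\rho<1$. By (1), with probability at least $(\epsilon\rho^q)^M$, all $M$ steps explore and land within $\rho\operatorname{diam}\mathcal U$ of their targets. If every target were $v_k$, then $x_{t+M}$ would be at distance at least $1-C\rho$ from $\Omega_*$. This is impossible for small $\rho$. So some target is of the second kind, and Lemma 1(b) gives $d(x_{t+M})\le C\rho$ on this event. Here $C$ does not depend on $\rho$.

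By (9), choose $V_0>0$ such that $V\le V_0$ implies $d\le d_0$. Then fix $\rho>0$ so small that the event above forces $V(x_{t+M})\le V_0/2$. Put $\widetilde V=\min\{V,V_0\}$. For $\delta\le\min\{\rho,d_0\}$, there is $\beta_0<1$ with

$$\mathbb E[\widetilde V(x_{t+M})\mid\mathcal F_t]\le\beta_0\widetilde V(x_t)+C\delta^{\gamma/2}.$$

This follows from Lemma 4 when $V(x_t)\le V_0$, and from the event above otherwise.

Iterate, use $d\le C\widetilde V$, and cover the times between blocks by Lemma 1(b). This gives the first claim with $a=\gamma/2$. For larger $\delta$ the claim holds after increasing $C$.

When $\delta=0$, the sum $\sum_td(x_t)$ has finite mean, so $d(x_t)\to0$ almost surely. Lemma 3 then bounds the upper limit of the average diameter by $\zeta\operatorname{diam}\mathcal U$, for every $\zeta>0$. ∎

### 5.2. Regret Analysis

Under Assumption 3 the oracle stays at the origin and earns zero, for every $N$. Let

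$$\Delta=\min\{-h(x,u,\theta_0):x\in\partial\Omega_*,\ u\in\mathcal U\}>0 .$$

For a constant rate $\epsilon>\Lambda/\kappa$, Theorem 2 gives

$$R_{N,T}\ge(\Delta-C\delta^a)T-C,$$

where $C$ now also depends on $h$. The policy pays the boundary cost during exploitation as well as exploration, even when $\epsilon$ is small.

The schedule of [1] falls below this threshold at time $\kappa c/\Lambda$. Capture lasts longer, because the earlier excess must first be repaid.

**Theorem 3.** *Let $\delta=0$, $\Lambda<\kappa$, and $\epsilon_t=\min\{1,c/t\}$. Let $\tau_*>1$ be the solution of*

$$\kappa(1+\log\tau_*)=\Lambda\tau_* .$$

*For each $\tau\in(1,\tau_*)$, the maximum of $d(x_t)$ over $\sqrt c\le t\le\tau c$ tends to zero in probability as $c\to\infty$, uniformly over exploitation laws. Under Assumption 3,*

$$R_{N,T}\ge(1-o(1))\,\Delta\,\tau_*c\qquad\text{for all }N\text{ and all }T\ge\tau_*c .$$

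*Proof.* Choose $\zeta\in(0,1)$ with $\kappa(1+\log\tau)/\tau>\Lambda+\zeta$, and apply Lemma 4. Put $t_j=\lceil\sqrt c\rceil+jM$ and

$$S_j=\sum_{t_0\le i<t_j}(\kappa\epsilon_i-\Lambda-\zeta).$$

The schedule is nonincreasing, and its average over $[t_0,\tau c]$ tends to $(1+\log\tau)/\tau$. For large $c$, we therefore have $S_j\ge0$ whenever $t_j\le\tau c$.

Take any $V_1>0$ so small that $V\le V_1$ implies $d\le d_0$. Stop the process $e^{\gamma S_j}V(x_{t_j})$ when $V(x_{t_j})$ first exceeds $V_1$. By Lemma 4 the stopped process is a nonnegative supermartingale. The probability of stopping by time $\tau c$ is thus at most $\mathbb EV(x_{t_0})/V_1$. This tends to zero by (9) and Theorem 2 with $\epsilon=1$.

As $V_1$ can be arbitrarily small, (9) and Lemma 1(b) give the first claim. Every term of the regret is nonnegative, so the second claim follows by letting $\tau$ increase to $\tau_*$. ∎

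## 6. Proposed Approach

Let $\delta=0$. We construct exploitation laws that recover margin, and then modify the exploration step.

Fix a floor $\bar d\in(0,1]$ and define

$$D_0=\min\{d,\bar d\},\qquad D_k(x)=\max_{u\in\overline{\mathcal U}(x)}D_{k-1}(Ax+Bu).$$

These functions are concave and nonnegative on $\Omega_*$. Let $\mathcal U_k(x)$ be the convex set of maximizers. A *recovering law* with block length $M$ chooses $u_t\in\mathcal U_k(x_t)$, where $k=M-(t\bmod M)$.

By Lemma 1(d), $\mathcal U_k(x)$ contains every input whose successor has margin at least $\bar d$. So LBMPC becomes a recovering law after adding one convex constraint, which excludes only inputs that lead close to the boundary.

> **Algorithm 1** (single-proposal $\epsilon$-greedy). At each time $t$:
>
> 1. With probability $\epsilon_t$, draw one proposal $v$ uniformly from $\mathcal U$.
> 2. If a proposal was drawn and $v\in\overline{\mathcal U}(x_t)$, apply it.
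> 3. Otherwise apply the recovering law.

Step 3 is a backup replacement in the sense of [3]. The next result separates it from resampling.

**Theorem 4.** *Let $\delta=0$ and $x_0\in\operatorname{int}\Omega_*$. In each case below there are $M,\gamma,C>0$, independent of $x_0$ and the schedule, such that every recovering law with block length $M$ gives*

$$\mathbb E\,d(x_t)^{-\gamma}\le C\,d(x_0)^{-\gamma}. \tag{13}$$

*(a) If $\kappa\epsilon<H_{\min}$, then (13) holds for the safe $\epsilon$-greedy policy with any nonincreasing schedule, at every $t\geq1$ with $\sum_{i<t}\epsilon_i\le\epsilon t$.*

*(b) Under Assumption 2, (13) holds for Algorithm 1 with any schedule, at every $t$. Moreover, a proposal is applied at time $t$ with probability at least $\epsilon_t\,d(x_0)^q/C$.*

*Proof.* Fix $0<L<H_{\min}$ and put $\mathcal R_M=\bigoplus_{j<M}(-A^jB\mathcal U)$. The set $\mathcal R_n$ is a neighborhood of $0$. Hence $\mathcal R_M\supseteq A^{M-n}\mathcal R_n\supseteq e^{LM}\Omega_*$ for large $M$.

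Write $d=d(x)$ and $d'=\min\{1,e^{LM}d\}$, so that $d'\Omega_*\subseteq d\,\mathcal R_M$. By (3),

$$A^Mx\in\Omega_*\oplus(1-d)\mathcal R_M=(1-d')\Omega_*\oplus d'\Omega_*\oplus(1-d)\mathcal R_M\subseteq(1-d')\Omega_*\oplus\mathcal R_M .$$

So some $M$ inputs reach margin at least $d'$. They are safe, since by (3) every predecessor of a point of $\Omega_*$ lies in $\Omega_*$. Thus

$$D_M(x)\ge\min\{\bar d,e^{LM}d(x)\}.$$

With $k$ steps left in a block, a recovering input gives $D_{k-1}(x_{t+1})=D_k(x_t)$. For a uniform safe input, (1) and concavity give

$$P\big(D_{k-1}(x_{t+1})\ge(1-\rho)D_k(x_t)\big)\ge\rho^q.$$

The logarithmic loss is therefore stochastically dominated by $Y$.

Given $\kappa'>\kappa$, choose $\gamma$ with $\mathbb Ee^{\gamma Y}\le1+\gamma\kappa'$, and put $Z_j=D_0(x_{jM})^{-\gamma}$. Suppose step $i$ of block $j$ applies an exploratory input with conditional probability at most $p_i$, where $p_i$ is known at the start of the block. Then

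$$\mathbb E[Z_{j+1}\mid\mathcal F_{jM}]\le e^{\gamma\kappa'\sum_ip_i}\big(\bar d^{-\gamma}+e^{-\gamma LM}Z_j\big). \tag{14}$$

Let $J=\lceil t/M\rceil$. Lemma 1(b) gives $d(x_t)^{-\gamma}\le CZ_J$, so it suffices to prove $\mathbb EZ_J\le CZ_0$.

For (a), choose $\kappa'$ and $L$ with $\kappa'\epsilon<L$, and take $p_i=\epsilon_i$. By monotonicity, the schedule averages at most $\epsilon$ over each interval $[jM,JM)$. Iterating (14) gives a geometric series with ratio $e^{\gamma(\kappa'\epsilon-L)M}<1$, and the bound follows.

For (b), an accepted proposal is uniform on $\overline{\mathcal U}(x_i)$, and acceptance has conditional probability $\epsilon_i\operatorname{vol}\overline{\mathcal U}(x_i)/\operatorname{vol}\mathcal U$. Apply Lemma 3 with $2\zeta\kappa'<L$. If $d(x_{jM})$ is below a small constant, we can take $p_i=\zeta$ at non-exceptional times and $p_i=1$ at the others. Then $\sum_ip_i\le2\zeta M$. If $d(x_{jM})$ is above that constant, the right side of (14) with $p_i=1$ is bounded.

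In both cases $\mathbb E[Z_{j+1}\mid\mathcal F_{jM}]\le\beta Z_j+C$ for some $\beta<1$, which proves (13). The last claim follows from Lemma 1(d) and Jensen's inequality $\mathbb Ed^q\ge(\mathbb Ed^{-\gamma})^{-q/\gamma}$. ∎

**Corollary 1.** *Let $\delta=0$ and $x_0\in\operatorname{int}\Omega_*$, and let Assumption 2 hold. Suppose $n=1$ or the system is oscillatory, with eigenvalues of modulus $\lambda$. The critical constant exploration rate is*

$$\epsilon_*=\frac{\log\lambda}{1+\frac12+\dots+\frac1q}.$$

*Above it, $d(x_t)\to0$ almost surely under every exploitation law. Below it, a recovering law satisfies (13) for all $t$. If $\epsilon_*<1$, the constant $\tau_*$ in Theorem 3 cannot be increased.*

*Proof.* Here $\Lambda=H_{\min}$, so Theorems 2 and 4(a) give the threshold. For $\tau>\tau_*$, the average of $\min\{1,c/i\}$ over $i<\tau c$ tends to $(1+\log\tau)/\tau<\epsilon_*$. Theorem 4(a) then gives (13) for all $t\ge\tau c$, uniformly in large $c$. ∎

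**Remark 2.** When $\delta=0$, three common treatments of an unsafe proposal behave differently. Projection onto $\overline{\mathcal U}(x)$ puts the state on the absorbing boundary in one step. Resampling has a threshold. Replacement by a recovering law avoids capture at every rate.

## 7. Examples

**One real pole.** Let $x_{t+1}=\lambda x_t+u_t$ with $|u_t|\le1$ and $\lambda>1$. Then $\Omega_*$ is the interval of radius $1/(\lambda-1)$. At a small distance $r$ from an endpoint, the best input produces distance $\lambda r$. A uniform safe input produces a distance uniform on $[0,\lambda r]$. So $\log r$ has drift at most $\log\lambda-\epsilon$, in agreement with Corollary 1.

An unstable pole of $1$ rad/s sampled at $100$ Hz has $\log\lambda=0.01$. The critical exploration rate is then $1\%$, and $\tau_*\approx764$.

The invariant sets of [1] can be arbitrarily tight in this example. Take the gain $K=\alpha-\lambda$ with $0<\alpha<1$, a large $\mathcal X$, and $\mathcal W=[-w,w]$ with $w\le(1-\alpha)/(\lambda-\alpha)$. The maximal output admissible disturbance invariant set has radius $1/(\lambda-\alpha)$. It is $\delta$-tight with

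$$\delta=\frac{1-\alpha}{\lambda-\alpha}+(\lambda-1)w,$$

which tends to zero as $\alpha\to1$.

**Sharpness of the budget.** Let $|u_t|\le1$, $1<|\lambda|<e$, and

$$x_{t+1}=\big(x_t^{(2)},\dots,x_t^{(n)},\ \lambda x_t^{(1)}+u_t\big).$$

This system interleaves $n$ scalar systems. The set $\Omega_*$ is a cube, $d$ is the smallest of the $n$ scalar margins, and $H=\log|\lambda|$.

Under pure uniform exploration, Theorem 2 shows that each scalar system is captured, so $m_t\to1$. Near the boundary, each update adds $H-Y$ to its log-margin, where $Y$ is a unit exponential. The law of large numbers gives

$$\sum_{t<T}m_t=T+o(T),\qquad HT+n\log\frac1{d(x_T)}=HT+(1-H)T+o(T).$$

Hence neither $H$ nor the factor $n$ in (6) can be reduced.

**Dependence on the phase.** Applying Corollary 1 to each scalar system shows that the interleaved system has threshold exactly $H=nH_{\min}$. For $n=2$ and $\lambda=-\varrho^2$, its matrix is similar to $\varrho$ times a quarter turn, and the threshold is $2\log\varrho$. If the angle is changed to any irrational multiple of $\pi$, however close to $\pi/2$, Corollary 1 gives the threshold $\log\varrho$. No formula in the moduli of the eigenvalues alone can therefore give the threshold for all systems.

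## 8. Conclusion

In the largest invariant set of an unstable system, resampled exploration draws on a budget of $\log|\det A|$ per step. Exceeding the budget leads to capture whatever the exploitation law, while single proposals with a recovering law avoid it.

Two limitations remain. For several modes in general position, we locate the $\epsilon$-greedy threshold only between $H_{\min}/\kappa$ and $H/\kappa$. Also, the constants in Theorem 2 are not explicit, and a well-regulated system with small $\epsilon$ may take very long to first approach the boundary. Theorem 3 does not suffer from this delay, because its schedule begins with pure exploration.
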